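# Maximal Solute Transport by Box Constrained Controls in Stationary Doubly Diffusive Flows: Sharp Rates in Smooth Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much solute a bounded distributed force can transport in a stationary doubly diffusive flow. The domain and the Dirichlet data are smooth. The solutal diffusivity $\varepsilon$ tends to zero, and the cross-diffusion coefficients are proportional to it. Suppose that the wall concentration is not constant and that the control bound exceeds the buoyancy. Then the largest Sherwood number under box constraints has the exact order $\varepsilon^{-1/3}$ in two dimensions and $\varepsilon^{-1/3}|\log\varepsilon|^{1/6}$ in three. Thus bounded forces can beat the classical one-third law of mass transfer in space, but not in the plane. For controls bounded in $L^r$, $4/3\le r<\infty$, the exact order is $\varepsilon^{-r/(3r-1)}$ in both dimensions. The upper bounds hold for every weak solution and every control bound, with no smallness assumption.

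## 1. Introduction

This article is concerned with the control problem

$$
\mathrm{Sh}_r(\varepsilon):=\sup_{U\in\mathcal U_r}\int_\Omega|\nabla S|^2 \tag{1.1}
$$

subject to

$$
\left\{
\begin{aligned}
K^{-1}u+(u\cdot\nabla)u-\operatorname{div}(\nu(T)\nabla u)+\nabla p&=F(y)+U &&\text{in }\Omega,\\
\operatorname{div}u&=0&&\text{in }\Omega,\\
-\operatorname{div}(D\nabla y)+(u\cdot\nabla)y&=0&&\text{in }\Omega,\\
y=y^D,\qquad u&=0&&\text{on }\Gamma=\partial\Omega .
\end{aligned}
\right. \tag{1.2}
$$

The unknowns are the velocity $u$, the pressure $p$, and the pair $y=(T,S)^\top$ of temperature and concentration. The viscosity $\nu$, the permeability $K$ and the buoyancy $F$ are given. The admissible controls and the diffusion matrix are

$$
\mathcal U_r:=\{U:\ \|U_j\|_{L^r(\Omega)}\le M,\ j=1,\dots,d\},\qquad
D=\begin{pmatrix}\kappa&\varepsilon d_1\\ \varepsilon d_2&\varepsilon\end{pmatrix},
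$$

with $4/3\le r\le\infty$. The main case is $r=\infty$, which is the box constraint $-M\le U_j\le M$. The supremum in (1.1) runs over all weak solutions $(u,p,y)\in H_0^1\times L^2\times H^1$, so uniqueness of the state is not needed.

The parameter $\varepsilon$ is the reciprocal of the Schmidt number, and it is small in liquids. We call $\int_\Omega|\nabla S|^2$ the Sherwood number. If $d_2=0$ and $\Gamma$ consists of two walls held at concentrations $0$ and $1$, it equals the solute flux between the walls divided by $\varepsilon$. Our aim is to find the order of $\mathrm{Sh}_r(\varepsilon)$ as $\varepsilon\to0$.

### 1.1. Assumptions

The set $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded connected domain with $C^\infty$ boundary, and $y^D=(T^D,S^D)^\top$ is smooth. The viscosity is Lipschitz continuous with $0<\nu_1\le\nu\le\nu_2$. The map $F:\mathbb R^2\to\mathbb R^d$ is continuous, and $K^{-1}$ is bounded, measurable and positive semidefinite. These data and the numbers $\kappa,M>0$ and $d_1,d_2\in\mathbb R$ do not depend on $\varepsilon$.

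For the lower bounds only, we also assume that

$$
S^D\text{ is not constant on }\Gamma,\qquad M>|\Omega|^{1/r}\max_j\max_{\mathcal Q}|F_j|, \tag{H}
$$

where $\mathcal Q=[\min T^D,\max T^D]\times[\min S^D,\max S^D]$. The second condition lets the control cancel the buoyancy. Remark 6.2 shows that it cannot simply be omitted.

### 1.2. Related works

The uncontrolled model (1.2) was analysed by Bürger, Méndez and Ruiz-Baier [2]. Tushar, Khan and Mohan [16] studied its box constrained control on Lipschitz domains, including optimality conditions and finite element approximation. Their energy estimate bounds $\|\nabla y\|_{L^2}$ over the admissible set for a fixed matrix $D$. Problem (1.1) asks for the true size of this bound when the solute diffuses slowly.

For a fixed smooth flow along a no-slip wall, the boundary layer theory of Lévêque and Lighthill [12] gives transfer of order $\varepsilon^{-1/3}$. Optimization of the flow between two walls was introduced by Hassanzadeh, Chini and Doering [10], with a constraint on the energy or the enstrophy. Under the enstrophy constraint, Doering and Tobasco [6] obtained the order $\varepsilon^{-2/3}$ up to a logarithm, and Kumar [11] removed the logarithm in three dimensions. A bound on the force is more restrictive, and these results do not determine its effect.

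The closest upper bounds come from Rayleigh–Bénard convection at infinite Prandtl number. Constantin and Doering [4] combined the maximum principle with Stokes regularity to prove $\mathrm{Nu}\le C\,\mathrm{Ra}^{1/3}(\log \mathrm{Ra})^{2/3}$. The correction was lowered to $(\log\mathrm{Ra})^{1/3}$ in [5] and to $(\log\log\mathrm{Ra})^{1/3}$ in [15]; see also [3] on its removal, and the survey [14]. Those results allow time dependence, but they concern a flat layer and a force proportional to the transported scalar. We know of no matching bounds for a general bounded force, and of no earlier example in which such a force gains a logarithm over the one-third law.

### 1.3. Main contributions and outline

Under the assumptions of Section 1.1, including (H), we prove in Theorem 6.1 that, as $\varepsilon\to0$,

$$
\mathrm{Sh}_r(\varepsilon)\simeq \mathcal R_r(\varepsilon):=
\begin{cases}
\varepsilon^{-r/(3r-1)},& 4/3\le r<\infty,\quad d=2,3,\\
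\varepsilon^{-1/3},& r=\infty,\quad d=2,\\
\varepsilon^{-1/3}|\log\varepsilon|^{1/6},& r=\infty,\quad d=3.
\end{cases} \tag{1.3}
$$

Section 2 reduces the problem to a single scalar in a Stokes flow, and Section 3 proves the upper bounds. A bounded force produces a wall shear in the Zygmund class, whose slope at scale $\delta$ can have mean size $|\log\delta|^{1/2}$. In the plane this slope cannot be exploited. The reason is that a Zygmund function of one variable agrees with an $H^1$ function up to a small relative error (Lemma 3.3 and Theorem 3.4).

Section 4 attains the pure powers in (1.3) by adapting the branching flows of [6]. Section 5 attains the logarithm by a different construction, in which the wall streamlines follow a composition of randomly translated circle maps. This construction and the planar upper bound are the main new arguments.

### 1.4. Notations

The letters $c,C$ denote positive constants independent of $\varepsilon$, the control and the state. We write $A\simeq B$ if $cB\le A\le CB$. The parameter $\varepsilon$ is always sufficiently small, and $\|\cdot\|_m$ is the $L^m$ norm. We fix a smooth nonincreasing function $\Theta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

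The Zygmund seminorm of a continuous function on a convex set is

$$
[\phi]_*:=\sup_{x,h}\frac{|\phi(x+h)+\phi(x-h)-2\phi(x)|}{|h|}.
$$

On an interval of length $\delta$, the function $\phi$ differs from its affine interpolant at the endpoints by at most $\delta[\phi]_*$. On the whole space, let $\phi_s=\phi*\varrho_s$, where $\varrho_s$ is a standard radial mollifier of radius $s$. Then

$$
|\phi_s-\phi|\le Cs[\phi]_*,\qquad|\partial_s\phi_s|\le C[\phi]_*,\qquad|\nabla_{x,s}^k\phi_s|\le Cs^{1-k}[\phi]_*\quad(k=2,3). \tag{1.4}
$$

Indeed, the first bound and the bound on $\nabla_x^2\phi_s$ hold because the kernels are even. Hence $\phi$ is within $Cs[\phi]_*$ of an affine function on every ball of radius $s$. The other bounds follow since mollification fixes affine functions.

## 2. The governing equation

Let $u\in H_0^1$ be divergence free, and let $-\Delta u+\nabla\pi=\mathbf f$ with $\int_\Omega\pi=0$. We use the classical estimates

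$$
\|u\|_{W^{2,m}}+\|\pi\|_{W^{1,m}}\le C_m\|\mathbf f\|_m\qquad(4/3\le m<\infty), \tag{2.1}
$$

$$
\|u\|_{C^{2,1/2}}\le C\|\mathbf f\|_{C^{0,1/2}},\qquad \|u\|_{C^{1,1/2}}\le C\|G\|_{C^{0,1/2}}\quad\text{if }\mathbf f=\operatorname{div}G; \tag{2.2}
$$

see [7, Chapter IV], [1] and [8]. We denote by $\mathcal V_r(\gamma)$ the set of all such $u$ for which $\pi$ can be chosen with $\|\mathbf f\|_r\le\gamma$.

**Lemma 2.1 (Decoupling).** *Let $u\in H_0^1$ be divergence free, and let $y$ solve the third equation of (1.2) with $y=y^D$ on $\Gamma$. There are numbers $\beta=O(\varepsilon)$ and $\varepsilon'=\varepsilon+O(\varepsilon^2)$, depending only on $D$, such that $\theta=S+\beta T$ solves $-\varepsilon'\Delta\theta+u\cdot\nabla\theta=0$. Moreover,*

$$
\operatorname{dist}(y,\mathcal Q)\le C\varepsilon\ \text{ a.e.},\qquad\|\nabla T\|_m\le C(1+\|u\|_m)\quad(m=6,\infty). \tag{2.3}
$$

*Proof.* The eigenvalues of $D$ are $\kappa'=\kappa+O(\varepsilon^2)$ and $\varepsilon'=\varepsilon+O(\varepsilon^2)$. The left eigenvectors are $(1,\alpha)$ and $(\beta,1)$, where $\alpha=\varepsilon d_1/(\kappa'-\varepsilon)$ and $\beta=\varepsilon d_2/(\varepsilon'-\kappa)$. Thus $k\Delta\phi=\operatorname{div}(u\phi)$ holds for $(\phi,k)=(T+\alpha S,\kappa')$ and for $(\phi,k)=(\theta,\varepsilon')$. The maximum principle for these two equations gives the first part of (2.3).

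In both cases $k\|\nabla\phi\|_m\le C(1+\|u\|_m)$. For $m=6$ this is the $W^{1,6}$ estimate for the Laplacian. For $m=\infty$, rescale balls of radius $ck/(1+\|u\|_\infty)$ to unit size. The rescaled drift is bounded, so the local interior and boundary $W^{2,4}$ estimates bound the rescaled gradient. Since $(1-\alpha\beta)T=(T+\alpha S)-\alpha\theta$ and $\alpha=O(\varepsilon)$, the bound on $\nabla T$ follows. ∎

**Lemma 2.2 (Attainable velocities).** *There is $\gamma_1$, independent of $\varepsilon$, such that every weak solution of (1.2) with $U\in\mathcal U_r$ has $u\in\mathcal V_r(\gamma_1)$. Under (H), there is $\gamma_0>0$, independent of $\varepsilon$, such that every $u\in\mathcal V_r(\gamma_0)$ is the velocity of a weak solution with $U\in\mathcal U_r$.*

*Proof.* Write $p=\nu(T)\pi$, and choose the additive constant in $p$ so that $\int_\Omega\pi=0$. Since $\nu(T)\in W^{1,6}$, test functions may be divided by $\nu(T)$. The momentum equation is therefore equivalent to

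$$
\begin{gathered}
-\Delta u+\nabla\pi=\nu(T)^{-1}\big(U+F(y)+R\big),\\
R=-K^{-1}u-(u\cdot\nabla)u+(\nabla\nu(T)\cdot\nabla)u-\pi\nabla\nu(T).
\end{gathered} \tag{2.4}
$$

Let $U\in\mathcal U_r$. By (2.3), $F(y)$ is bounded. The energy estimate then bounds $u$ in $H^1$, hence $\pi$ in $L^2$ and $\nabla T$ in $L^6$.

If $(\nabla u,\pi)$ is bounded in $L^m$, then $R$ is bounded in $L^s$ with $1/s=1/m+1/6$. In turn, (2.1) bounds $(\nabla u,\pi)$ in $W^{1,\min(r,s)}$. Starting from $m=2$, we obtain $s=3/2,\,2,\,3,\,4$ successively, and we stop once $s\ge r$. If $r>4$, the last step bounds $u$, $\nabla u$ and $\pi$ in $L^\infty$, and then (2.3) bounds $\nabla T$ and $R$ in $L^\infty$. In all cases $\|R\|_r\le C$, which proves the first claim.

Conversely, let $u\in\mathcal V_r(\gamma)$ with $\gamma\le1$. Solve the linear equation for $y$, and define $U$ by (2.4). If $r\le3$, then $\|\nabla T\|_6\le C$, and $(\nabla u,\pi)$ is $O(\gamma)$ in $L^m$ with $1/m=1/r-1/6$. If $r>3$, then $\|\nabla T\|_\infty\le C$, and $(\nabla u,\pi)$ is $O(\gamma)$ in $L^\infty$. In both cases $\|R\|_r\le C\gamma$, so $\|U_j\|_r\le\|F_j(y)\|_r+C\gamma$. By (2.3) and (H), this is at most $M$ for small $\gamma$. ∎

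It now suffices to study the scalar problem

$$
-\varepsilon\Delta\theta+u\cdot\nabla\theta=0\ \text{ in }\Omega,\qquad\theta=g\ \text{ on }\Gamma,\qquad E=E(u,\varepsilon):=\int_\Omega|\nabla\theta|^2, \tag{2.5}
$$

with $g$ smooth. Our upper bounds depend on $g$ only through $\|g\|_{C^1}$. Our lower bounds depend in addition on a number $c_0>0$ and nonempty open sets $\Gamma_0,\Gamma_1\subset\Gamma$ such that

$$
g\ge c_0\ \text{ on }\Gamma_0,\qquad g\le-c_0\ \text{ on }\Gamma_1. \tag{2.6}
$$

The next two inequalities are simple forms of the bounding principles in [4] and [6].

**Lemma 2.3 (Test functions).** *Let $\eta,\xi$ be Lipschitz, with $|\eta|\le\|g\|_\infty$ in $\Omega$, and $\eta=g$, $\xi=0$ on $\Gamma$. Then*

$$
E\le\|\nabla\eta\|_2^2+C\varepsilon^{-1}\|u\cdot\nabla\eta\|_1, \tag{2.7}
$$

$$
\int_\Omega\theta\,u\cdot\nabla\xi\le\varepsilon\sqrt E\,\|\nabla\xi\|_2. \tag{2.8}
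$$

*Proof.* Testing (2.5) with $\theta-\eta$ gives $\varepsilon E=\varepsilon\int\nabla\theta\cdot\nabla\eta-\int(\theta-\eta)\,u\cdot\nabla\eta$. Young's inequality and the maximum principle yield (2.7). Testing with $\xi$ yields (2.8). ∎

**Wall coordinates.** Let $X_0(x)$ parametrize a compact piece of a smooth hypersurface, with unit normal $N(x)$. On $\Gamma$ we take the inward normal. Let $j(x,s)>0$ be the Jacobian of $X_0(x)+sN(x)$, and replace $s$ by $z=\int_0^sj(x,s')\,ds'$. This gives a smooth chart $X(x,z)$, $0\le z\le z_*\le1/2$, with unit Jacobian. At $z=0$ the vector $\partial_zX$ is orthogonal to every $\partial_{x_i}X$.

We write $u=\sum_iv_i\,\partial_{x_i}X+w\,\partial_zX$, so that

$$
\operatorname{div}u=\operatorname{div}_xv+\partial_zw,\qquad u\cdot\nabla=v\cdot\nabla_x+w\,\partial_z .
$$

The Cauchy–Schwarz inequality gives

$$
\int|\theta(x,z)-\theta(x,0)|\,dx\le C\sqrt{zE}. \tag{2.9}
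$$

## 3. Upper bounds

### 3.1. Estimates valid in both dimensions

We first record a standard endpoint form of Stokes regularity.

**Lemma 3.1 (Zygmund regularity).** *Let $u\in\mathcal V_\infty(1)$. In a wall chart over a convex set, every first derivative $\phi$ of $v$ satisfies $\|\phi\|_\infty+[\phi]_*\le C$. The same holds if $v$ is first multiplied by a fixed smooth function.*

*Proof.* Extend $\mathbf f$ by zero and let $0<s\le1$. Let $\mathcal N$ be the fundamental solution of $\Delta$. The kernel $\mathcal K_s=\nabla(\mathcal N-\mathcal N*\varrho_s)$ is supported in the ball of radius $s$. By scaling, $\|\mathcal K_s\|_1\le Cs$ and $\|\mathcal K_s(\cdot+h)-\mathcal K_s\|_1\le C(s|h|)^{1/2}$. Hence

$$
\mathbf f=\operatorname{div}G+\mathbf f_s,\qquad\|G\|_{C^{0,1/2}}\le Cs^{1/2},\qquad\|\mathbf f_s\|_{C^{0,1/2}}\le Cs^{-1/2}.
$$

By (2.2), $\phi=A+B$ with $\|A\|_{C^{0,1/2}}\le Cs^{1/2}$ and $\|B\|_{C^{1,1/2}}\le Cs^{-1/2}$. Taking $s=1$ bounds $\phi$. Taking $s=\min(|h|,1)$ bounds its second difference with step $h$ by $C|h|$. ∎

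**Theorem 3.2 (Upper bounds).** *Let $u\in\mathcal V_r(1)$. Then $E\le C\varepsilon^{-r/(3r-1)}$ if $r<\infty$, and $E\le C\varepsilon^{-1/3}|\log\varepsilon|^{1/6}$ if $r=\infty$.*

*Proof.* Extend $g$ to be constant along normals, and use $\eta=g\,\Theta(\operatorname{dist}(\cdot,\Gamma)/\delta)$ in (2.7). Cover $\Gamma$ by finitely many wall charts. In each of them, the $x$-derivatives of the distance function are $O(z)$. Therefore

$$
E\le\frac C\delta+\frac C\varepsilon\sum_{\text{charts}}\int_{\{z<C\delta\}}\Big(|v|+\frac{|w|}\delta\Big)\,dx\,dz. \tag{3.1}
$$

At $z=0$ we have $v=0$, $w=0$ and $\partial_zw=-\operatorname{div}_xv=0$. If $r<\infty$, the integral in (3.1) is thus at most

$$
C\delta\int_{\{z<C\delta\}}\big(|\partial_zv|+|\partial_z^2w|\big)\le C\delta^{2-1/r},
$$

by (2.1). The choice $\delta=\varepsilon^{r/(3r-1)}$ proves the first bound.

For $r=\infty$ we use the orthogonality behind the mean square growth of Bloch functions (cf. [13]). Let $\tilde v=\chi(x)v$, where $\chi$ is a cutoff in a slightly larger chart. For fixed $z$, let $\phi$ be a first derivative of $\tilde v$, viewed as a function of $x$. Plancherel's theorem, applied to second differences of step $1/L$, and Lemma 3.1 give

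$$
\int_{L\le|k|\le2L}|\widehat\phi(k)|^2\,dk\le CL^{-2}\qquad(L\ge1).
$$

For the low frequencies we use $\tilde v=\int_0^z\partial_z\tilde v$. Summing over dyadic $L$, we find

$$
\|\nabla_x\tilde v(\cdot,z)\|_2^2\le z\int_0^z\!\!\int_{|k|\le1/z}|k|^2|\widehat{\partial_z\tilde v}|^2\,dk\,dz'+\int_{|k|>1/z}|\widehat{\nabla_x\tilde v}|^2\,dk\le Cz^2|\log z|.
$$

Since $\partial_zw=-\operatorname{div}_xv$ and $|v|\le Cz$, the integral in (3.1) is at most $C\delta^2|\log\delta|^{1/2}$. Now take $\delta=\varepsilon^{1/3}|\log\varepsilon|^{-1/6}$. ∎

### 3.2. Removal of the logarithm in two dimensions

The idea is to mollify the wall shear at a scale proportional to its own size.

**Lemma 3.3 (Relative approximation).** *Let $P:\mathbb R/\ell\mathbb Z\to\mathbb R^2$ be continuous, with $\|P\|_\infty+[P]_*\le C_0$. For all sufficiently small $\lambda>0$ and all $\delta\in(0,1]$, there is a smooth periodic map $q$ such that, with $\rho=(\delta^2+\lambda^2|q|^2)^{1/2}$,*

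$$
|P-q|\le C\rho,\qquad|\partial_xP_\delta|\le C\big(|q'|+\log(\rho/\delta)\big),\qquad\int_0^\ell|q'|^2\,dx\le C_\lambda .
$$

*The constant $C$ and the threshold for $\lambda$ depend only on $C_0$. The constant $C_\lambda$ depends only on $C_0,\ell,\lambda$.*

*Proof.* By (1.4), we may assume $\lambda|\partial_sP_s|\le1/2$. For each $x$, the map $s\mapsto(\delta^2+\lambda^2|P_s(x)|^2)^{1/2}$ is then a contraction of $[\delta,\infty)$. Its fixed point $\rho(x)$ is smooth in $x$. Put

$$
q(x)=P_{\rho(x)}(x),\qquad b(x)=\partial_xP_s(x)\big|_{s=\rho(x)}.
$$

Then $|\rho'|\le\lambda|q'|$ and $q'=b+\rho'\partial_sP_s$, so $|q'-b|\le|q'|/2$. By (1.4),

$$
|P-q|\le C\rho,\qquad|\partial_xP_\delta-b|\le C\log(\rho/\delta),\qquad|b'|\le C(1+|q'|)/\rho .
$$

This proves the first two claims. Since $|q|\le\rho/\lambda$, integration by parts gives

$$
\frac12\int|q'|^2\le\int q'\cdot b=-\int q\cdot b'\le\frac C\lambda\int(1+|q'|),
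$$

and Young's inequality proves the third. ∎

**Theorem 3.4 (One-third law in the plane).** *If $d=2$ and $u\in\mathcal V_\infty(1)$, then $E\le C\varepsilon^{-1/3}$.*

*Proof.* Let $\delta=\varepsilon^{1/3}$. Each component of $\Gamma$ has a wall chart that is periodic in $x$. We construct $\eta$ in the layer $0\le\zeta:=z/\delta\le1$ of each chart, and set $\eta=0$ elsewhere.

*Step 1: the flow in the layer.* The stream function $\psi=\int_0^zv\,dz'$ satisfies $w=-\partial_x\psi$ and $u\cdot\nabla\psi=0$. Define

$$
P(x)=\big(\partial_zv(x,0),\ \partial_zv(x,\delta)-\partial_zv(x,0)\big),\qquad e(\zeta)=(\zeta^2/2,\ \zeta^3/6).
$$

By Lemma 3.1, $P$ satisfies the hypothesis of Lemma 3.3, and $\partial_zv=P_1+\zeta P_2+O(\delta)$. Integrating in $z$ gives $v=\delta P\cdot e'(\zeta)+O(\delta^2)$.

We mollify this identity in $x$ at scale $\delta$ and differentiate it. By (1.4), $\partial_xv$ is within $C\delta$ of its own mollification, so $\partial_xv=\delta\,\partial_xP_\delta\cdot e'(\zeta)+O(\delta)$. Lemma 3.3 now yields

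$$
|v-\delta q\cdot e'(\zeta)|\le C\delta\rho,\qquad|\psi-\delta^2q\cdot e(\zeta)|\le C\delta^2\rho, \tag{3.2}
$$

$$
|w|\le C\delta^2\big(1+|q'|+\log(\rho/\delta)\big), \tag{3.3}
$$

with $C$ independent of $\lambda$.

*Step 2: a partition of unity.* Let $\zeta_1=1/3$ and $\zeta_2=2/3$. The vectors $e'(\zeta_1),e'(\zeta_2)$ are linearly independent. For a small $c_1>0$, the plane is therefore covered by

$$
O_0=\{|a|<2\},\qquad O_i=\{|a|>1,\ |a\cdot e'(\zeta_i)|>c_1|a|\}\quad(i=1,2).
$$

Take a subordinate smooth partition of unity that is homogeneous of degree zero for $|a|\ge2$, and evaluate it at $a=\lambda q(x)/\delta$. This gives functions $\omega_i(x)$ with $|\omega_i'|\le C|q'|/\rho$. We have $\rho\le3\delta$ on the support of $\omega_0$, and $\rho\le2\lambda|q|$ on the supports of $\omega_1$ and $\omega_2$.

*Step 3: cutoffs that follow the streamlines.* On the support of $\omega_i$, $i=1,2$, set

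$$
\Phi_i=\frac{\psi-\delta^2q\cdot e(\zeta_i)}{\delta^2\,q\cdot e'(\zeta_i)} .
$$

By (3.2), $|\Phi_i-(\zeta-\zeta_i)|\le C\big((\zeta-\zeta_i)^2+\lambda\big)$. Fix first $\sigma\in(0,1/4)$ and then $\lambda$ so small that this error is at most $\sigma/4$ in the band $|\zeta-\zeta_i|\le\sigma$.

Define $\eta_i=\Theta(3/2+\Phi_i/\sigma)$ in the band, $\eta_i=1$ below it, and $\eta_i=0$ above it. These definitions agree near the edges of the band. Finally let

$$
\eta_0=\Theta(2\zeta),\qquad\eta=g(x)\sum_{i=0}^2\omega_i\eta_i .
$$

*Step 4: estimates.* With $\lambda$ fixed, we have $|v|\le C\delta\rho$ and $\rho\le C$. Since $u\cdot\nabla\psi=0$, only derivatives of $q$ contribute to $u\cdot\nabla\Phi_i$. Thus, for $i=1,2$,

$$
|u\cdot\nabla\eta_i|\le C|v|\frac{|q'|}\rho\le C\delta|q'|,\qquad
|\nabla\eta_i|\le C\frac{|v|+|w|}{\delta^2\rho}+C\frac{|q'|}\rho\le C\frac{1+|q'|}\delta .
$$

On the support of $\omega_0$, (3.3) gives $|u\cdot\nabla\eta_0|\le C|w|/\delta\le C\delta(1+|q'|)$. Also $|v\,(g\omega_i)'|\le C\delta(1+|q'|)$. Altogether,

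$$
|\nabla\eta|\le C\delta^{-1}(1+|q'|),\qquad|u\cdot\nabla\eta|\le C\delta(1+|q'|).
$$

The layer has thickness $\delta$, and $\|q'\|_2\le C$. Hence (2.7) gives $E\le C(\delta^{-1}+\varepsilon^{-1}\delta^2)\le C\varepsilon^{-1/3}$. ∎

## 4. Lower bounds by branching flows

We adapt the flows of Doering and Tobasco [6]. Under a constraint on the force, the speed is allowed to grow away from the wall. This makes every sum below geometric, so no logarithm is lost.

**Theorem 4.1 (Algebraic lower bounds).** *Assume (2.6), and let $4/3\le r\le\infty$. For every small $\varepsilon$ there is $u\in\mathcal V_r(C)$ with $E\ge c\,\varepsilon^{-1/(3-1/r)}$.*

*Proof.* Join $\Gamma_0$ to $\Gamma_1$ by a thin smooth tube in $\Omega$, with coordinates $(x,s)$, $0\le s\le1$, and Jacobian $j$. Put $\bar j(x)=\int_0^1j\,ds$. Replace $s$ by $z=\bar j^{-1}\int_0^sj$, and then replace $x_1$ by $\int_0^{x_1}\bar j$. After narrowing the tube, we have a chart on $B\times[0,1]$ with unit Jacobian, where $B\subset\mathbb R^{d-1}$ is a ball. The end $z=0$ lies in $\Gamma_0$, and the end $z=1$ lies in $\Gamma_1$.

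Choose $\delta=2^{-m}$ with $\delta^{3-1/r}\simeq\varepsilon$. Put $W=\delta^{2-1/r}$ and $\bar z=\min(z,1-z)$. For $0\le j\le m-2$, let

$$
z_j=2^j\delta,\qquad a_j=2^{-j/10},\qquad k_j=2^{-9j/20}\delta^{-1}.
$$

Take smooth functions $\chi_j(z)$ supported in the layers $\{z_j/2\le\bar z\le2z_j\}$, with $|\chi_j^{(l)}|\le C_lz_j^{-l}$. Choose them so that $\Sigma=\sum_j\chi_j^2$ is a nondecreasing function of $\bar z$ and equals $1$ for $\bar z\ge\delta$. Fix a nonzero $\omega\in C_c^\infty(B)$, and define

$$
\psi=W\omega(x)\sum_j\frac{\chi_j(z)}{a_jk_j}\cos(k_jx_1),\qquad\xi=\omega(x)\sum_ja_j\chi_j(z)\sin(k_jx_1).
$$

Let $u$ have components $v_1=\partial_z\psi$ and $w=-\partial_{x_1}\psi$, with $v_2=0$ if $d=3$. It is smooth, divergence free and compactly supported in the tube. Since $k_jz_j\ge1$,

$$
\|u\|_{W^{2,r}}\le C\sum_j\frac{Wk_j^2}{a_j}z_j^{1/r}=C\sum_j2^{j(1/r-4/5)}\le C,\qquad
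\|\nabla\xi\|_2^2\le C\sum_ja_j^2k_j^2z_j\le\frac C\delta .
$$

In particular $u\in\mathcal V_r(C)$.

Next, $u\cdot\nabla\xi=\partial_{x_1}(\xi v_1)+\partial_z(\xi w)$, and $|\xi v_1|\le CW/(k_jz_j)$ in layer $j$. In that layer, $\xi w-\frac12W\omega^2\Sigma$ is a sum of boundedly many terms $b(x,z)e^{\mathrm ikx_1}$ with

$$
|k|\ge ck_j,\qquad|\partial_zb|+|\partial_{x_1}\partial_zb|\le CW/z_j .
$$

Writing $e^{\mathrm ikx_1}=\partial_{x_1}(e^{\mathrm ikx_1})/(\mathrm ik)$, we obtain

$$
u\cdot\nabla\xi=\tfrac12W\omega^2\Sigma'+\partial_{x_1}G_1+G_0 .
$$

Here $G_0,G_1$ are compactly supported and bounded by $CW/(k_jz_j)$ in layer $j$. Consequently $\|G_0\|_2^2+\|G_1\|_2^2\le CW^2\delta\sum_j2^{-j/10}\le CW^2\delta$.

The function $\Sigma'$ is supported in $\{\bar z\le\delta\}$. It is nonnegative with integral $1$ near $z=0$, and nonpositive with integral $-1$ near $z=1$. By (2.6), by (2.9) at both ends, and by (2.8),

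$$
cW-CW\sqrt\delta\,(1+\sqrt E)\le\int_\Omega\theta\,u\cdot\nabla\xi\le C\varepsilon\sqrt{E/\delta}\le CW\sqrt{\delta E}.
$$

Hence $E\ge c/\delta$. ∎

## 5. The logarithmic gain in three dimensions

Let $t$ and $x$ be the streamwise and spanwise coordinates on the wall. Suppose that the wall shear has direction $(1,f)$, and that the wall streamlines spread by a factor $J$. By incompressibility, $z^2J$ is conserved along the flow near the wall. The flux of fluid that visits the layer $\{z<\delta\}$ is therefore proportional to $\delta^2\int\max_tJ$. We first make this integral large while keeping $[f]_*$ bounded, and then build a velocity field from $f$.

### 5.1. The wall streamlines

The next proof uses two classical tools: the complex Riesz products of Salem and Zygmund (see [17]), and the stopping time argument behind Gundy's reverse maximal inequality [9].

**Lemma 5.1 (Spreading under a Zygmund constraint).** *For each integer $n\ge1$ there is a smooth function $f(t,x)$ on $\mathbb R^2$, $1$-periodic in $x$ and supported in $\{0\le t\le1\}$, with the following properties. Let $\partial_t\varphi_t(a)=f(t,\varphi_t(a))$ with $\varphi_0(a)=a$, and let $J(t,a)=\partial_a\varphi_t(a)$. Then*

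$$
\|f\|_\infty+[f]_*\le C,\qquad\|\partial_xf\|_\infty\le Cn,\qquad|\varphi_t(a)-a|\le C/n, \tag{5.1}
$$

$$
\|f\|_{C^3}+\|J\|_{C^1}+\|1/J\|_\infty\le e^{C_1n^2}, \tag{5.2}
$$

$$
\int_0^1\max_tJ(t,a)\,da\ge cn. \tag{5.3}
$$

*The seminorm $[f]_*$ is taken in both variables, and the constants are independent of $n$.*

*Proof. Step 1: one circle map.* For $0\le j\le n^2$, let $k_j=4^jn^2$ and

$$
\Pi_j(x)=\prod_{l=1}^j\Big(1+\frac{\mathrm i}n\cos(2\pi k_lx)\Big).
$$

Then $|\Pi_j|\le e^{1/2}<2$. The difference $\Pi_j-\Pi_{j-1}$ is bounded by $2/n$, and its frequencies lie in $2k_j/3\le|k|\le4k_j/3$. Let $h_j$ be the periodic primitive of $\frac14\operatorname{Im}(\Pi_j-\Pi_{j-1})$ with mean zero, and let $h=\sum_{j\ge1}h_j$. Thus $h'=\frac14\operatorname{Im}\Pi_{n^2}$.

Bernstein's inequalities give $\|h_j^{(l)}\|_\infty\le C_lk_j^{l-1}/n$ for $l\ge0$. A second difference of $h$ with step $s>0$ is therefore at most $Cn^{-1}\sum_j\min(k_j^{-1},s^2k_j)\le Cs/n$. Moreover, each $\cos(2\pi k_jx)$, $1\le j\le n^2$, has coefficient $1/(4n)$ in $h'$. With Bessel's inequality, we obtain

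$$
\|h\|_\infty\le\frac C{n^3},\qquad[h]_*\le\frac Cn,\qquad|h'|\le\frac12,\qquad\int_0^1|h'|^2\ge\frac1{32},\qquad\|h\|_{C^3}\le e^{Cn^2}. \tag{5.4}
$$

*Step 2: one stage of the motion.* The function $\sigma(t)=1-\Theta(1+nt)$ increases from $0$ to $1$ on $[0,1/n]$. The maps $a\mapsto a+\sigma(t)h(a)$ are diffeomorphisms of $\mathbb R$. Their inverses $Y(t,x)$ satisfy $|\nabla Y|\le C$. Their velocity field is $f^0=\sigma'H$, where $H=h\circ Y$.

We use the elementary inequalities

$$
[h\circ Y]_*\le[h]_*\operatorname{Lip}(Y)+\operatorname{Lip}(h)[Y]_*,\qquad
[\sigma H]_*\le\|\sigma\|_\infty[H]_*+2\operatorname{Lip}(\sigma)\|H\|_\infty .
$$

Since $Y=x-\sigma H$, they give $[H]_*\le C/n+\frac12[H]_*$. As $H$ is Lipschitz, $[H]_*$ is finite, and hence $[H]_*\le C/n$. The product inequality with $\sigma'$ in place of $\sigma$ now gives $[f^0]_*\le C$. Also $|f^0|\le Cn^{-2}$ and $|\partial_xf^0|\le Cn$.

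*Step 3: composition.* For $\tau_1,\dots,\tau_n\in[0,1]$, put

$$
f(t,x)=\sum_{i=1}^nf^0\Big(t-\frac{i-1}n,\ x+\tau_i\Big).
$$

At most one term is nonzero at any point, so at most three terms enter a second difference. This proves (5.1). The bound (5.2) follows from (5.4), from $2^{-n}\le J\le2^n$, and from $\log J=\int_0^t\partial_xf(s,\varphi_s)\,ds$.

*Step 4: choice of the translations.* Take the $\tau_i$ independent and uniformly distributed, and fix $a$. Then

$$
J_i:=J(i/n,a)=\prod_{l=1}^iB_l,\qquad B_l=1+h'\big(\varphi_{(l-1)/n}(a)+\tau_l\big).
$$

Given $\tau_1,\dots,\tau_{l-1}$, the argument of $h'$ is uniform modulo $1$. So the $B_l$ are independent and identically distributed in $[1/2,3/2]$, with mean $1$, and $(J_i)$ is a martingale. On this interval $B\log B\ge(B-1)+(B-1)^2/3$. By (5.4),

$$
\mathbb E[J_n\log J_n]=n\,\mathbb E[B_1\log B_1]\ge n/96 .
$$

Let $J^\sharp=\max_{0\le i\le n}J_i$ and $L\ge1$. When the martingale first exceeds $L$, its value is at most $3L/2$. Optional stopping therefore gives

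$$
\mathbb E\big[J_n\mathbf 1_{\{J^\sharp>L\}}\big]\le\tfrac32L\,\mathbb P(J^\sharp>L).
$$

Integrating against $dL/L$ over $(1,\infty)$, we get $\frac32\mathbb E J^\sharp\ge\mathbb E[J_n\log J^\sharp]\ge n/96$. Integration in $a$ shows that some choice of the $\tau_i$ satisfies (5.3). ∎

### 5.2. The flow and its transport

**Theorem 5.2 (Logarithmic lower bound).** *Let $d=3$ and assume (2.6). For every small $\varepsilon$ there is $u\in\mathcal V_\infty(C)$ with $E\ge c\,\varepsilon^{-1/3}|\log\varepsilon|^{1/6}$.*

*Proof.* Let $n$ be the largest integer with $\Lambda:=e^{C_1n^2}\le\varepsilon^{-1/100}$, so that $n\simeq|\log\varepsilon|^{1/2}$. Put

$$
\delta=(\varepsilon/n)^{1/3},\qquad z_0=\varepsilon^{1/6}.
$$

We have to show that $E\ge c/\delta$.

*Step 1: the chart.* Take narrow strips in $\Gamma_0$ and $\Gamma_1$, and lift one end of each smoothly off the wall as a graph of small slope. Join the lifted ends by a strip in $\Omega$, with a half twist if needed to match the inward normals. This gives a fixed smooth embedded strip $X_0(t,x)$, $|t|\le4$, $|x|\le2$, which lies in $\Gamma_0$ for $t\le-1$ and in $\Gamma_1$ for $t\ge1$. For small $z_*$, its wall chart $X(t,x,z)$ maps $\{0<z\le z_*\}$ into $\Omega$.

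We run the motion of Lemma 5.1 forwards on $\Gamma_0$ and backwards on $\Gamma_1$. That is, we replace $f(t,x)$ by $f(t+3,x)-f(3-t,x)$ and $\varphi_t$ by $\varphi_{3-|t|}$, and keep the notation $f,\varphi,J$. Now $f$ is supported in $2\le|t|\le3$, the function $J$ is even in $t$, and $J=1$ for $|t|\ge3$. The bounds (5.1)–(5.3) remain valid.

*Step 2: the velocity.* Let $f_z$ be the mollification of $f$ in $(t,x)$ at scale $z$, and set

$$
\tilde f(t,x,z)=f_z+\Theta(z/z_0)(f-f_z).
$$

Thus $\tilde f=f$ for $z\le z_0$. For $z\le2z_0$ we have $z\Lambda\le1$. In that range, (1.4) and (5.2) give $|\nabla^k(f-f_z)|\le Cz^{1-k}$ for $0\le k\le3$, where $\nabla$ acts on $(t,x,z)$. Using (1.4) again, we find for all $0<z\le z_*$ that

$$
|\tilde f|+|\partial_z\tilde f|\le C,\qquad|\nabla\tilde f|\le C|\log z|,\qquad|\nabla^k\tilde f|\le Cz^{1-k}\quad(k=2,3). \tag{5.5}
$$

Let $\chi$ be a fixed smooth cutoff that equals $1$ on $[-3,3]\times[-1,1]\times[0,z_*/2]$ and vanishes near all faces of the chart except $z=0$. Define

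$$
Z(t,z)=\big(1-\Theta(|t|)\big)z^2+\Theta(|t|)z^3,\qquad\Psi_1=\chi Z,\qquad\Psi_2=\chi z^2\tilde f,
$$

$$
v_1=\partial_z\Psi_1,\qquad v_2=\partial_z\Psi_2,\qquad w=-\partial_t\Psi_1-\partial_x\Psi_2 .
$$

The field $u$ with these components is divergence free and vanishes at $z=0$. The strip leaves the wall only where $|t|<1$. There $\Psi_1=\chi z^3$ and $\Psi_2=0$, so $\nabla u$ also vanishes at $z=0$. The extension of $u$ by zero therefore belongs to $W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$.

*Step 3: the force is bounded.* By (5.5), the derivatives of $\Psi_1,\Psi_2$ of order at most three are bounded uniformly in $\varepsilon$, with two exceptions. These are $\partial_z^2\partial_t\Psi_2$ and $\partial_z^2\partial_x\Psi_2$, which are $O(|\log z|)$. Among the second derivatives of $(v,w)$, they occur only in $\partial_z\partial_tv_2$, $\partial_z\partial_xv_2$ and $\partial_z^2w$.

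In the Euclidean Laplacian, the first two of these have coefficients $O(z)$, because $\partial_zX$ is normal to the strip at $z=0$. For the same reason, the Euclidean gradient of $z$ satisfies $|\nabla z|^2\partial_zX=\nabla z+O(z)$. Hence

$$
\Delta u=-(\partial_z^2\partial_x\Psi_2)\nabla z+O(1)=\nabla\pi+O(1),\qquad\pi:=-\partial_z\partial_x\Psi_2 .
$$

The extension of $\pi$ by zero is Lipschitz in $\Omega$. After subtracting its mean, we conclude that $u\in\mathcal V_\infty(C)$.

*Step 4: the test function.* Regard $a=\varphi_t^{-1}(x)$ as a function of $(t,x)$, and let

$$
J^*(t,a)=\max_{|s|\ge|t|}J(s,a).
$$

This function is Lipschitz and even in $t$. It is nondecreasing for $t\le0$ and independent of $t$ for $|t|\le2$. Choose a smooth $\omega$ with $0\le\omega\le1$, equal to $1$ on $[-1/2,1/2]$ and supported in $[-3/4,3/4]$. Set

$$
\xi=\omega(a)\left[\Theta\Big(\frac{ZJ}{\delta^2J^*}\Big)-\Theta\Big(\frac Z{\delta^2}\Big)\right].
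$$

On the support of $\xi$ we have $|t|\le3$, $|x|\le1$ and $\delta^2\le Z\le2\delta^2\Lambda^2$. Since $z^3\le Z\le z^2$, it follows that $\delta\le z<z_0$. So $\xi$ extends by zero to a Lipschitz function vanishing on $\Gamma$, and on its support $\Psi_1=Z$ and $\Psi_2=Zf$.

We have $|\nabla Z|\le CZ/z$, and the gradients of $a$, $\log J$ and $\log J^*$ are at most $C\Lambda^3$. Thus $|\nabla\xi|\le C/z+C\Lambda^3$, and

$$
\|\nabla\xi\|_2^2\le C\delta^{-1}+C\Lambda^6\le C\delta^{-1}. \tag{5.6}
$$

Let $\mathcal D=\partial_t+f\partial_x$, which is the $t$-derivative at fixed $a$. On the support of $\xi$,

$$
u\cdot\nabla=(\partial_zZ)\,\mathcal D-(\partial_tZ+Z\,\partial_xf)\,\partial_z,\qquad\mathcal DJ=J\,\partial_xf .
$$

Hence $u\cdot\nabla a=0$ and $u\cdot\nabla(ZJ)=0$. Where $J<J^*$ we have $\mathcal DJ^*=0$. Where $J=J^*$, the two arguments of $\Theta$ in $\xi$ coincide. With $\Xi(s)=-s\Theta'(s)\ge0$, we obtain almost everywhere

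$$
\mu:=u\cdot\nabla\xi=\omega(a)\,\Xi(Z/\delta^2)\,\partial_zZ\,\frac{\mathcal D(J^*-J)}J . \tag{5.7}
$$

The last fraction equals $-\partial_xf$ on $\{J<J^*\}$ and vanishes almost everywhere on $\{J=J^*\}$. Therefore $\mu$ is supported in $\{2\le|t|\le3,\ z\le2\delta\}$, where the strip lies on the wall, and $|\mu|\le Cn\delta$. Writing $g=\theta(t,x,0)$ there, we deduce from (2.9) that

$$
\Big|\int(\theta-g)\mu\Big|\le Cn\delta^2\sqrt{\delta E}. \tag{5.8}
$$

*Step 5: the flux.* Let $G(t,a)=g(X_0(t,\varphi_t(a)))$ for $2\le|t|\le3$. Integrate (5.7) in $z$ and use $dx=J\,da$. With $c_\Theta=\int_0^\infty\Xi>0$, this gives

$$
\int g\mu=c_\Theta\delta^2\int\omega(a)\int_{2\le|t|\le3}G\,\partial_t(J^*-J)\,dt\,da .
$$

By (2.6), $G\ge c_0$ where $J^*$ increases, and $G\le-c_0$ where it decreases. So the term with $J^*$ in the inner integral is at least $2c_0(\max_tJ-1)$.

By (5.1), $|G|+|\partial_tG|\le C$, and $\int\omega J\,da\le2$ for every $t$. After integration by parts in $t$, the term with $J$ therefore contributes $O(1)$ to the double integral. Now (5.3) yields

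$$
\int g\mu\ge\delta^2(cn-C).
$$

Combining this with (2.8), (5.6), (5.8) and $\varepsilon=n\delta^3$, we find for large $n$ that

$$
cn\delta^2\le Cn\delta^2\sqrt{\delta E}+C\varepsilon\sqrt{E/\delta}\le Cn\delta^2\sqrt{\delta E}.
$$

Hence $E\ge c/\delta$. ∎

## 6. Sharp rates for the control problem

**Theorem 6.1 (Maximal Sherwood number).** *Let $4/3\le r\le\infty$, and let $\mathcal R_r$ be given by (1.3). Under the standing assumptions of Section 1.1, for all sufficiently small $\varepsilon$, every weak solution of (1.2) with $U\in\mathcal U_r$ satisfies*

$$
\int_\Omega|\nabla S|^2\le C\,\mathcal R_r(\varepsilon).
$$

*If (H) also holds, then $\mathrm{Sh}_r(\varepsilon)\simeq\mathcal R_r(\varepsilon)$.*

*Proof.* The function $\theta=S+\beta T$ of Lemma 2.1 solves (2.5) with diffusivity $\varepsilon'\simeq\varepsilon$. Its boundary value $g=S^D+\beta T^D$ tends to $S^D$ in $C^1$. By (2.3) and Lemma 2.2, $\|\nabla S-\nabla\theta\|_2\le C\varepsilon$ for every admissible state.

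Moreover, $E(\gamma u,\gamma\varepsilon)=E(u,\varepsilon)$, and $\mathcal R_r(\gamma\varepsilon)\simeq\mathcal R_r(\varepsilon)$ when $\gamma\simeq1$. The upper bound thus follows from the first part of Lemma 2.2 and Theorems 3.2 and 3.4.

Now assume (H). After a fixed constant is subtracted from $\theta$, condition (2.6) holds with $\Gamma_0,\Gamma_1,c_0$ independent of $\varepsilon$. Apply Theorem 5.2 if $(r,d)=(\infty,3)$, and Theorem 4.1 otherwise. These give fields in $\mathcal V_r(C_*)$ for some fixed $C_*$. Let $u^*$ be the field that corresponds to the diffusivity $C_*\varepsilon'/\gamma_0$.

Then $u=\gamma_0u^*/C_*$ belongs to $\mathcal V_r(\gamma_0)$ and satisfies $E(u,\varepsilon')\ge c\,\mathcal R_r(\varepsilon)$. By the second part of Lemma 2.2, it is produced by an admissible control. ∎

**Remark 6.2 (Weak controls).** The lower bound can fail if the buoyancy dominates the control. Let $\Omega$ be a planar annulus centred at the origin, with $S^D$ equal to $0$ and $1$ on the two circles. Take $T^D=x_1$, $\nu=\kappa=1$, $K=I$, $d_1=d_2=0$, $F=\tau Te_2$, $r=\infty$ and $M=\tau^2$, with $\tau>0$ small.

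Energy estimates give $\|u\|_{H^1}+\|T-x_1\|_{H^1}\le C\tau$. With (2.1) they also give $\|u-\tau u_0\|_\infty\le C\tau^2$, where $u_0$ is the divergence free no-slip solution of $u_0-\Delta u_0+\nabla p_0=x_1e_2$. Since $x_1e_2$ differs from $\frac12(-x_2,x_1)$ by a gradient, $u_0$ is a nonzero circular flow.

So $u$ has a ring of closed streamlines that separates the two walls. In (2.7), take $\eta$ to be a function of the stream function in this ring, and constant on either side. Then $u\cdot\nabla\eta=0$, and $\mathrm{Sh}_\infty(\varepsilon)\le C$ for all small $\varepsilon$.

**Remark 6.3 (Natural convection).** Consider steady convection at infinite Prandtl number,

$$
-\Delta u+\nabla p=\mathrm{Ra}\,Te_2,\qquad\operatorname{div}u=0,\qquad u\cdot\nabla T=\Delta T,
$$

in a smooth bounded planar container with no-slip walls and any smooth wall temperature. The maximum principle gives $u/\mathrm{Ra}\in\mathcal V_\infty(C)$. Theorem 3.4 then shows that every solution satisfies $\int_\Omega|\nabla T|^2\le C\,\mathrm{Ra}^{1/3}$ for large $\mathrm{Ra}$.

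**Remark 6.4 (Scope).** The controls constructed here depend on $\varepsilon$, and we make no claim about the dynamical stability of their states. The proofs use the smoothness of $\Gamma$. They do not give the rates on the general Lipschitz domains considered in [16].

## References

[1] S. Agmon, A. Douglis and L. Nirenberg, Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II, *Comm. Pure Appl. Math.* 17 (1964), 35–92.

[2] R. Bürger, P. E. Méndez and R. Ruiz-Baier, On H(div)-conforming methods for double-diffusion equations in porous media, *SIAM J. Numer. Anal.* 57 (2019), 1318–1343.

[3] S. Chanillo and A. Malchiodi, Sharp bounds on the Nusselt number in Rayleigh–Bénard convection and a bilinear estimate via Carleson measures, *Invent. Math.* (2025).

[4] P. Constantin and C. R. Doering, Infinite Prandtl number convection, *J. Stat. Phys.* 94 (1999), 159–172.

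[5] C. R. Doering, F. Otto and M. G. Reznikoff, Bounds on vertical heat transport for infinite-Prandtl-number Rayleigh–Bénard convection, *J. Fluid Mech.* 560 (2006), 229–241.

[6] C. R. Doering and I. Tobasco, On the optimal design of wall-to-wall heat transport, *Comm. Pure Appl. Math.* 72 (2019), 2385–2448.

[7] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems*, 2nd ed., Springer, 2011.

[8] M. Giaquinta and G. Modica, Non linear systems of the type of the stationary Navier–Stokes system, *J. Reine Angew. Math.* 330 (1982), 173–214.

[9] R. F. Gundy, On the class L log L, martingales, and singular integrals, *Studia Math.* 33 (1969), 109–118.

[10] P. Hassanzadeh, G. P. Chini and C. R. Doering, Wall to wall optimal transport, *J. Fluid Mech.* 751 (2014), 627–662.

[11] A. Kumar, Three dimensional branching pipe flows for optimal scalar transport between walls, arXiv:2205.03367.

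[12] M. J. Lighthill, Contributions to the theory of heat transfer through a laminar boundary layer, *Proc. Roy. Soc. London A* 202 (1950), 359–377.

[13] N. G. Makarov, On the distortion of boundary sets under conformal mappings, *Proc. London Math. Soc.* 51 (1985), 369–384.

[14] C. Nobili, The role of boundary conditions in scaling laws for turbulent heat transport, arXiv:2112.15564.

[15] F. Otto and C. Seis, Rayleigh–Bénard convection: improved bounds on the Nusselt number, *J. Math. Phys.* 52 (2011), 083702.

[16] J. Tushar, A. Khan and M. T. Mohan, Optimal control of stationary doubly diffusive flows in bounded Lipschitz domains: analysis and numerical approximation, arXiv:2308.02178.

[17] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.
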